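# Integrated Logistics: Nearly Tight Bounds on the Integrality Gap of Combined Facility Location and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear relaxation proposed by Ravi and Sinha for capacitated-cable facility location with unit demands, a common generalization of Steiner tree and uncapacitated facility location (UFL). Its integrality gap was known to lie between 2 and 3.464. We show that it lies between 3 and 3.091.

The lower bound is $3-2/u$ for every even cable capacity $u$, with unit edge lengths and equal opening costs. It survives the addition of every valid inequality of UFL, and of every valid inequality obtained by shrinking the $n$-node network to at most $n^{1/(6u)}$ nodes. Once the UFL inequalities are added, the gap is exactly 3. If every valid inequality of Steiner tree is added as well, the gap is exactly 2.

The upper bound is the root $\beta^*=3.0909\ldots$ of $\beta=3+2e^{-\beta}$. We show that this constant is best possible for any analysis that pays separately for connecting the clients and for carrying their demand.

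Finally, for the $p$-median version, the cost ratio against the relaxation is at least 3 even if any constant multiple of $p$ medians may be opened. It tends to 3 as the multiple grows.

## 1 Introduction

A firm that chooses its factories and its truck routes together needs a way to judge a proposed plan. The usual benchmark is a linear relaxation, in which factories and trucks may be bought in fractions. Good relaxations are known for each of the two decisions alone. How good is the benchmark obtained by joining them?

Ravi and Sinha [18] formalized the firm's task as the *capacitated-cable facility location* problem (CCFL), where trucks of one size play the role of cables. Their relaxation asks two things of the fractional cables: they must connect every client to a facility, and they must have enough capacity for the demand.

Consider a market with many small cities and many roads. A fractional plan can open a tiny part of a factory in every city. Goods then travel in all directions, and the same thin layer of cable meets both requirements. A real plan opens only a few factories. It needs one set of cables far from them, to reach the cities, and another set near them, where the traffic is concentrated. We show that this effect raises the integrality gap to 3, and that nothing raises it much further.

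### 1.1 Previous work

Ravi and Sinha [18] merge a Steiner tree with a UFL solution, using a rerouting method of Hassin, Ravi and Salman [14]. Their approximation ratio is the sum of the ratios for the two problems. With the ratio $\ln 4+\epsilon$ of Byrka, Grandoni, Rothvoß and Sanità [4], and the ratio $1.463\ldots$ of Hajiaghayi, Mahdian and Mirrokni [13] (which builds on [17]), the sum is below 2.85.

They also bound the gap of their relaxation by the sum of the gaps of the undirected cut relaxation of Steiner tree and the standard relaxation of UFL. This gave 5 at the time, and gives $3.463\ldots$ with [13]. The best earlier lower bound we know of is 2, from the Steiner tree special case. For the $p$-median version (CCpM), they gave a bicriteria algorithm that opens $2p$ medians.

Gørtz and Nagarajan [10] use local search to choose one set of medians for the sum of a forest cost and an assignment cost. Our rounding has the same aim, but is measured against a linear program. Zhao and Xiao recently obtained constant-factor approximations for CCFL with several cable types [20] and with hard facility capacities [21]. In computational work, relaxations of cable installation problems are strengthened by cut-set and partition inequalities ([16], [1]), which come from shrinking the network to a few nodes.

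### 1.2 Our results

In Section 2 we prove the lower bound $3-2/u$ on Hamming graphs (Theorem 1). Hence no algorithm analyzed against this relaxation can match the known approximation ratio. The bound persists under three families of additional constraints. Even if both component problems are described exactly, a gap of $2-1/u$ remains.

In Section 3 we round a fractional solution of opening cost $\Phi$ and cable cost $C$ at expected cost at most $\beta\Phi+(3+2e^{-\beta})C$, for any $\beta\ge 5/2$ (Theorem 2). This bounds the gap by $\beta^*<3.091$. The saving over [18] comes from choosing the tree at random, so that its facilities are as useful to the UFL solution as independently sampled ones. We also find the exact gaps, 3 and 2, of the strengthened relaxations (Theorem 3), and show that $\beta^*$ is the exact limit of the merging analysis (Theorem 4).

Section 4 treats CCpM (Theorem 5). We do not determine where in $[3,\beta^*]$ the gap of the original relaxation lies. All our lower bounds concern relaxations, and none is a hardness result.

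## 2 A lower bound on the gap

### 2.1 Problem definition

An instance of CCFL consists of a connected undirected graph $G=(V,E)$ on $n$ nodes with edge lengths $c_e$, a nonempty set $D\subseteq V$ of clients, a nonempty set $\mathcal F\subseteq V$ of facilities with opening costs $\phi_j\ge0$, and a positive integer $u$. A solution opens a set $F\subseteq\mathcal F$ and installs an integer number $z_e$ of cables on each edge. Every client must send one unit to $F$, with at most $uz_e$ units in total on edge $e$. The cost is $\phi(F)+\sum_e c_ez_e$, and OPT denotes its minimum.

We write $d$ for shortest-path distance and $\delta(S)$ for the set of edges with exactly one end in $S$. A vector applied to a set denotes the sum over that set.

### 2.2 The relaxation and its strengthenings

Client $i$ has its own flow $f^i$, which delivers $x_{ij}$ to facility $j$. Let $f^i_e$ be its total over the two directions of $e$, and let $\mathrm{out}^i(v)$ be its net outflow at $v$. All variables are nonnegative, and $x_{iv}=y_v=0$ for $v\notin\mathcal F$. The relaxation, whose value we call LP, is

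$$
\begin{array}{rlll}
\min & \sum_j\phi_jy_j+\sum_e c_ez_e & &\\
& \mathrm{out}^i(v)=\mathbf 1[v=i]-x_{iv} & \forall i\in D,\ v\in V & (1)\\
& x_{ij}\le y_j & \forall i\in D,\ j\in\mathcal F & (2)\\
& \sum_i f^i_e\le uz_e & \forall e\in E & (3)\\
& z(\delta(S))+y(S)\ge1 & \forall S\subseteq V:\ S\cap D\ne\emptyset & (4)
\end{array}
$$

Summing (1) over $v$ gives $\sum_jx_{ij}=1$. The *gap* is the supremum of OPT/LP over all instances.

The program in [18] has no explicit $x$, and it makes a full unit leave $i$ even when $i$ is a facility. Any solution of that program gives a solution of (1)–(4) with the same $(y,z)$, by discarding surplus flow paths. We check that our examples satisfy both versions, so our bounds on the gap hold for both.

We consider four families of further constraints. Each holds for integer solutions that route along simple paths.

* **Linking constraints.** $f^i_e\le z_e$ for all $i$ and $e$.
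* **UFL constraints.** $(x,y)$ lies in the convex hull of the nonnegative integer vectors satisfying (2) and $\sum_jx_{ij}=1$.
* **Steiner constraints.** $(y,z)$ lies in the convex hull of the nonnegative integer vectors satisfying (4).
* **$k$-partition constraints.** Partition $V$ into at most $k$ parts $V_a$, and let $E_{ab}$ be the set of edges between $V_a$ and $V_b$. Shrink each part to one node with demand $|D\cap V_a|$. For every such partition, the vector with entries $y(V_a)$ and $z(E_{ab})$ lies in the convex hull of the feasible integer solutions of the shrunken instance.

As in [18], integer variables have no upper bounds, so these hulls are closed under increasing $y$ and $z$. Already for $k=2$, the last family implies the rounded cut-set inequalities $z(\delta(S))\ge\lceil |S\cap D|/u\rceil(1-y(S))$.

### 2.3 The instances

Fix an integer $m\ge1$, a capacity $u\in\{m,2m\}$ and $\epsilon\in(0,1/6]$. Let $q$ be sufficiently large in terms of $m$ and $\epsilon$.

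The nodes of $G$ are the $n=q^m$ words in $\{1,\dots,q\}^m$. Two words are joined by an edge of length 1 if they differ in exactly one coordinate. Thus $G$ is regular of degree $\Delta=m(q-1)\ge(1-\epsilon)mq$. Every node is a client, and also a facility of cost $2n/\sqrt q$. (Passing to the metric completion changes nothing, since a cable on a new edge can be replaced by cables along a shortest path.)

Given an order of the coordinates, the *standard path* from $i$ to $j$ corrects the differing coordinates in that order. Suppose an edge from $v$ to $v'$ changes the $t$-th coordinate of the order. The path traverses it in this direction exactly when $j$ agrees with $v'$ on the first $t$ coordinates and $i$ agrees with $v$ on the last $m-t+1$. There are $q^{m-1}$ such pairs. Counting both directions,

$$\text{each edge lies on the standard paths of exactly } 2n/q \text{ ordered pairs.}\tag{5}$$

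Our fractional solution is

$$x_{ij}=\frac1n,\qquad y_j=\frac2n,\qquad z_e=\zeta:=(1+4\epsilon)\frac{2}{uq}.$$

The flow $f^i$ is the average of the standard paths from $i$, over all $n$ destinations and all orders. Since $u\le2m$, we have $\zeta\ge(1+4\epsilon)/(mq)\ge1/\Delta$. There are $n\Delta/2$ edges, so the cost of this solution is at most

$$\frac{4n}{\sqrt q}+(1+4\epsilon)\frac{mn}{u}.\tag{6}$$

### 2.4 Analysis

We first bound the cost of integer solutions, and then verify the constraints.

**Lemma 1** *A solution that opens at most $\sqrt q$ facilities has cable cost at least*
$$n\Big(1-\frac m{\sqrt q}\Big)\Big(1+\frac{m-1}{u}\Big).$$
*The same quantity is a lower bound on* OPT.

**Proof:** Let $F$ be the open set, and let $W=\{v:d(v,F)=m\}$. At most $mn/q$ words agree with a given word in some coordinate, so $|W|\ge n(1-m/\sqrt q)$.

The cabled edges contain a spanning forest rooted at $F$. Each node of $W$ has its own parent edge in this forest. Hence at least $|W|$ cables have an end in $W$.

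For $t=0,\dots,m-2$, all the demand of $W$ must cross the edges that join distance $t+1$ from $F$ to distance $t$. These edges therefore hold at least $|W|/u$ cables. The $m-1$ edge sets are disjoint, and none of them touches $W$. Adding up proves the first claim.

A solution with more than $\sqrt q$ facilities pays more than $2n$ to open them. This exceeds the stated bound because $u\ge m$. □

**Lemma 2** *The fractional solution satisfies (1)–(4), the linking constraints and the UFL constraints. If $u=m$, it also satisfies the Steiner constraints.*

**Proof:** Constraints (1) and (2) are immediate. By (5), every edge has load $2/q\le u\zeta$, which gives (3).

Fix $i$ and $0\le t<m$. There are $m\binom{m-1}{t}(q-1)^{t+1}\ge\Delta$ edges joining distance $t$ from $i$ to distance $t+1$, and a standard path from $i$ uses at most one of them. The automorphisms fixing $i$ preserve $f^i$ and act transitively on these edges. Edges whose ends are equidistant from $i$ are not used. So $f^i_e\le1/\Delta\le\zeta$ for all $e$. This also gives (4): if $i\in S$, then
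$$1-y(S)\le1-\sum_{j\in S}x_{ij}\le f^i(\delta(S))\le z(\delta(S)).$$

For the UFL constraints, open one uniformly random facility and assign every client to it. The expected assignment is $x$, and the expected opening vector is at most $y$.

For the Steiner constraints, open one uniformly random facility and apply a uniformly random automorphism to a fixed spanning tree. Since $G$ is edge-transitive, each edge is used with probability less than $2/\Delta$. This is at most $\zeta$ when $u=m$. □

Multiplying the flows by $n/(n-1)$ makes a full unit leave each client and preserves (2) and (3). So $(y,z)$ is also feasible for the program as written in [18].

**Lemma 3** *The fractional solution satisfies the $k$-partition constraints for every $k\le q^{1/6}$.*

**Proof:** Fix a partition. We construct a random integer solution of the shrunken instance whose expectation is at most $(y(V_a),z(E_{ab}))$ in every coordinate.

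Call a part *large* if it has more than $s=mk^4/\epsilon$ nodes, and *small* otherwise. Let $A$ be the union of the small parts. For large $q$ we have $|A|\le mk^5/\epsilon\le\epsilon q$. Call a pair of large parts *thick* if $|E_{ab}|\ge mqk^2/\epsilon$.

We claim that the thick pairs connect all the large parts. Split the large parts into two nonempty groups, and let $S$ be the union of the group with fewer nodes. Then $s<|S|\le n/2$. By (5),
$$|\delta(S)|\cdot 2n/q\ge2|S|(n-|S|),$$
so $|\delta(S)|\ge q|S|/2$. At most $|S||A|\le q|S|/4$ of these edges end in $A$. Hence at least $qs/4$ edges join the two groups. They belong to at most $k^2/4$ pairs of parts, so some pair has at least $qs/k^2=mqk^2/\epsilon$ edges. This proves the claim. Fix a spanning tree $\mathcal T$ of thick pairs on the large parts.

The solution is built in three steps.

1. Each node of $A$ chooses a uniformly random neighbor outside $A$, and sends its unit there on a cable of its own.

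2. Let $V'$ be the set of words whose first coordinate is not the first coordinate of any word in $A$. Independently of Step 1, choose $j\in V'$ uniformly and open its part. Every node outside $A$ sends all the demand it now holds to $j$, along the standard path for the order $1,\dots,m$. After its starting node such a path lies in $V'$, so it avoids $A$.

3. For large parts $V_a,V_b$, let $L_{ab}$ be the total load that Step 2 puts on $E_{ab}$. Install $\lfloor L_{ab}/u\rfloor$ cables between them. Install $k^2$ further cables on each pair of $\mathcal T$.

Rounding down leaves fewer than $u$ units without capacity on each of fewer than $k^2$ pairs. The further cables suffice to reroute all these units along $\mathcal T$. So the solution is feasible for the shrunken instance.

We now bound the expectations. Since $|V'|\ge(1-\epsilon)n$, part $V_a$ is opened with probability at most $2|V_a|/n=y(V_a)$.

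A node of $A$ has at least $\Delta-|A|\ge(1-2\epsilon)mq$ choices in Step 1. Each edge leaving $A$ thus receives a cable with probability at most $1/((1-2\epsilon)mq)\le\zeta$. No other cables touch small parts.

After Step 1, a node outside $A$ holds expected demand at most
$$1+\frac{\epsilon q}{(1-2\epsilon)mq}\le\frac{1-\epsilon}{1-2\epsilon}.$$
By (5), the expected load of an edge in Step 2 is at most
$$\frac{2n}{q}\cdot\frac{1-\epsilon}{1-2\epsilon}\cdot\frac1{(1-\epsilon)n}\le(1+3\epsilon)\frac2q .$$
For a thick pair, $k^2\le\epsilon|E_{ab}|/(mq)\le2\epsilon|E_{ab}|/(uq)$. Therefore the expected number of cables between any two large parts is at most $\zeta|E_{ab}|=z(E_{ab})$. □

**Theorem 1** *Add to (1)–(4) the linking constraints, the UFL constraints and the $k$-partition constraints for all $k\le n^{1/(6u)}$. For every even $u$, the gap on instances of capacity $u$ is at least $3-2/u$. If the Steiner constraints are added as well, it is at least $2-1/u$ for every $u\ge1$. Both bounds hold with unit edge lengths and equal opening costs.*

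**Proof:** We have $n^{1/(6u)}\le q^{1/6}$, so Lemmas 2 and 3 apply. Divide the bound of Lemma 1 by (6), let $q\to\infty$, and then let $\epsilon\to0$. The ratio tends to $(u+m-1)/m$. Take $m=u/2$ for the first claim and $m=u$ for the second. □

## 3 An upper bound on the gap

### 3.1 Overview of our approach

Fix any instance and any solution of (1)–(4). Write
$$\Phi=\sum_j\phi_jy_j,\qquad C=\sum_ec_ez_e,\qquad C_i=\sum_jx_{ij}d(i,j).$$
Decomposing $f^i$ into paths gives $C_i\le\sum_ec_ef^i_e$. By (3),

$$\frac1u\sum_iC_i\le C.\tag{7}$$

The next lemma is the merging step of [18], which is based on [14]. We include a short proof, in the style of the tour partitioning of Haimovich and Rinnooy Kan [12].

**Lemma 4 ([14], [18])** *Let $F\subseteq\mathcal F$, and let $T\subseteq E$ connect every client to $F$. In polynomial time one can find a solution that opens $F$ and has cable cost at most $c(T)+\frac1u\sum_id(i,F)$.*

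**Proof:** Clients in $F$ need no cable, so we ignore them. Contract $F$ to a root, reduce $T$ to a tree, and put one cable on each of its edges. Number the clients in depth-first order. Let $X$ be the set of clients whose number lies in a uniformly random residue class modulo $u$. From each client of $X$, lay a new cable along a shortest path to $F$ and send $u$ units on it. The expected cost is at most the stated bound.

The set $D_v$ of clients in the subtree of a node $v$ is an interval of the order. So $|D_v|-u|D_v\cap X|$ has absolute value less than $u$. Send this signed amount from $v$ to its parent. Now every client has net outflow 1, and every other non-root node has net outflow 0. Flow decomposition gives the routing. There are at most $|D|+1$ distinct sets $X$, and we take the best. □

Let $\mathrm{St}(F)$ be the least length of an edge set that connects every client to $F$. Define the *separated cost*
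$$\mathrm{SEP}=\min_{\emptyset\ne F\subseteq\mathcal F}\Big\{\phi(F)+\mathrm{St}(F)+\frac1u\sum_id(i,F)\Big\}.$$
Lemma 4 shows that $\mathrm{OPT}\le\mathrm{SEP}$. The analysis in [18] bounds SEP by taking the union of two sets of facilities, one chosen for the second term and one for the third. We will make the first set contribute to the third term as well.

### 3.2 A fractional tree

Let $H$ be the following multigraph on $D$ and a new root $r$. Every two clients $i,i'$ are joined by an edge of length $d(i,i')$. For each client $i$ and facility $j$, there is an edge from $i$ to $r$ with length $d(i,j)$ and *label* $j$. Denote these lengths by $\ell$. A spanning tree of $H$ gives an edge set of $G$, of no greater length, that connects every client to a label of the tree.

For a vector $w$ on the edges of $H$, let $w[j]$ be its sum over the edges labelled $j$. The next lemma uses the moat argument of [2] and [9]. The point is that the factor 2 falls on the cables only.

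**Lemma 5** *The spanning tree polytope of $H$ contains a point $w$ with $\ell\cdot w\le2C$ and $w[j]\le y_j$ for all $j$.*

**Proof:** For $\lambda\in\mathbb R_{\ge0}^{\mathcal F}$, add $\lambda_j$ to the length of every edge labelled $j$, and let $M(\lambda)$ be the weight of a minimum spanning tree. By linear programming duality, it suffices to prove $M(\lambda)\le2C+\lambda\cdot y$ for every such $\lambda$.

Keep only the edges of weight at most $t$, and let $\mathcal K_t$ be the set of components that do not contain $r$. By Kruskal's algorithm, $M(\lambda)=\int_0^\infty|\mathcal K_t|\,dt$.

For $v\in V$, let $\pi(v)$ be a nearest client and $b(v)=d(v,\pi(v))$, with $\pi(i)=i$ for clients. For $K\in\mathcal K_t$, define
$$S_K(t)=\{v\in V:\ \pi(v)\in K,\ b(v)\le t/2\}.$$
For fixed $t$ these sets are disjoint, and each contains a client. By (4),

$$M(\lambda)\le\int_0^\infty\sum_{K\in\mathcal K_t}\big(z(\delta(S_K(t)))+y(S_K(t))\big)\,dt.\tag{8}$$

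Consider an edge $e=vv'$ with $b(v)\le b(v')$. Put $\tau=b(v)+c_e+b(v')$. The triangle inequality gives $\tau\ge2b(v')$ and $\tau\ge d(\pi(v),\pi(v'))$. So the number of sets $S_K(t)$ that $e$ leaves is

* zero for $t<2b(v)$,
* at most one for $2b(v)\le t<2b(v')$,
* at most two for $2b(v')\le t<\tau$,
* zero for $t\ge\tau$, since $\pi(v)$ and $\pi(v')$ then lie in the same component.

The coefficient of $z_e$ in (8) is therefore at most $2b(v')-2b(v)+2(\tau-2b(v'))=2c_e$.

Now suppose that a facility $j$ lies in $S_K(t)$. Then $t\ge2b(j)$. Also $t<b(j)+\lambda_j$, since otherwise the edge labelled $j$ at $\pi(j)$ would join $K$ to $r$. So the coefficient of $y_j$ in (8) is at most $\lambda_j$. □

To round $w$, we apply the swap rounding theorem of Chekuri, Vondrák and Zenklusen to the graphic matroid.

**Lemma 6 ([5])** *Given a point $w$ of the spanning tree polytope, one can sample in polynomial time a spanning tree $T$ such that $\Pr[e\in T]=w_e$ for every edge $e$, and $\Pr[T\cap B=\emptyset]\le\prod_{e\in B}(1-w_e)$ for every edge set $B$.*

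### 3.3 Algorithm

The algorithm, given in Figure 1, has a parameter $\beta\ge5/2$. Its second and third phases follow the filtering and randomized rounding methods for UFL ([15], [19], [6]). The trade-off $(\beta,1+2e^{-\beta})$ for UFL alone appears in Byrka and Aardal [3]. We obtain it while one of the $\beta$ copies of $y$ is spent on the tree.

For a client $i$, let $N_i(s)=\sum_{j:d(i,j)\le s}x_{ij}$. Let $R_i$ be the least $s$ with $N_i(s)\ge2/3$, and let $B_i$ be the set of facilities within distance $R_i$ of $i$. By (2), $y(B_i)\ge2/3$.

> **Algorithm Round($\beta$)**
>
> **Tree phase:**
> - Find $w$ as in Lemma 5, by linear programming.
> - Sample $T$ as in Lemma 6, and open its labels.
>
> **Cluster phase:**
> - Scan the clients in nondecreasing order of $R_i$. Make $i$ a *center* if $B_i$ is disjoint from the sets of all earlier centers.
> - For each center $i$, independently open one facility of $B_i$, choosing $j$ with probability $a_j=y_j/y(B_i)$. Put $a_j=0$ for all other facilities.
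>
> **Sampling phase:**
> - Open each $j$ independently with probability $\min\{1,g_j\}$, where $g_j=\beta y_j-w[j]-a_j$.
>
> **Merge phase:**
> - Let $F$ be the set of open facilities. Apply Lemma 4 to $F$ and the edge set of $G$ given by $T$.

Figure 1: The rounding algorithm. The phases use independent randomness.

Note that $g_j\ge0$, because $w[j]\le y_j$ and $a_j\le3y_j/2$.

### 3.4 Analysis

**Lemma 7** *For every facility $j$, $\Pr[j\in F]\le\beta y_j$. For every $J\subseteq\mathcal F$, $\Pr[F\cap J=\emptyset]\le e^{-\beta y(J)}$.*

**Proof:** The first claim is a union bound over the three opening phases. For the second, apply Lemma 6 to the edges with labels in $J$. It shows that the tree phase misses $J$ with probability at most $\exp(-\sum_{j\in J}w[j])$. The cluster phase misses $J$ with probability $\prod_i(1-a(J\cap B_i))\le e^{-a(J)}$, where the product is over centers. The sampling phase misses $J$ with probability at most $e^{-g(J)}$. Multiply the three bounds. □

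**Lemma 8** *For every client $i$, $\mathbb E[d(i,F)]\le(1+2e^{-\beta})C_i$.*

**Proof:** Some center $i'$, possibly $i$ itself, has $R_{i'}\le R_i$ and $B_{i'}\cap B_i\ne\emptyset$. Hence $d(i,F)\le3R_i$ always. By Lemma 7 and (2), $\Pr[d(i,F)>s]\le e^{-\beta N_i(s)}$. Since $N_i(s)<2/3$ exactly when $s<R_i$, we get
$$\mathbb E[d(i,F)]\le\int_0^{3R_i}e^{-\beta N_i(s)}ds\le3R_ie^{-\beta}+\int_0^\infty\big(e^{-\beta N_i(s)}-e^{-\beta}\big)ds=\int_0^\infty\psi(N_i(s))\,ds,$$
where $\psi(t)=e^{-\beta t}-e^{-\beta}+3e^{-\beta}\,\mathbf 1[t<2/3]$. Also $C_i=\int_0^\infty(1-N_i(s))\,ds$. So it suffices to show that
$$\psi(t)\le(1+2e^{-\beta})(1-t)\qquad(0\le t\le1).$$

For $t\ge2/3$, convexity gives $e^{-\beta t}-e^{-\beta}\le(1-e^{-\beta})(1-t)$.

For $t<2/3$, $\psi(t)$ equals the convex function $e^{-\beta t}+2e^{-\beta}$, so we need only check that function at $0$ and $2/3$. At $0$ there is equality. At $2/3$ the inequality reads $3e^{-2\beta/3}+4e^{-\beta}\le1$. Its left side decreases in $\beta$ and is below $0.9$ at $\beta=5/2$. □

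**Theorem 2** *For $\beta\ge5/2$, Algorithm Round opens each facility $j$ with probability at most $\beta y_j$, and has expected cable cost at most $(3+2e^{-\beta})C$. Moreover, every instance satisfies*
$$\mathrm{OPT}\le\mathrm{SEP}\le\beta^*\,\mathrm{LP},$$
*where $\beta^*<3.091$ is the root of $\beta=3+2e^{-\beta}$. Hence the gap of (1)–(4) lies in $[3,\beta^*]$.*

**Proof:** The expected length of $T$ is at most $2C$, by Lemmas 5 and 6. The expectation of $\frac1u\sum_id(i,F)$ is at most $(1+2e^{-\beta})C$, by Lemma 8 and (7). Together with Lemmas 4 and 7, this proves the first claim and gives $\mathrm{SEP}\le\beta\Phi+(3+2e^{-\beta})C$. Now take an optimal fractional solution and $\beta=\beta^*$. The lower bound follows from Theorem 1 with $u\to\infty$. □

For the strengthened relaxations, the bounds meet.

**Theorem 3** *With the UFL constraints added, the gap of (1)–(4) is exactly 3. With both the UFL and the Steiner constraints added, it is exactly 2. Neither value changes if the linking constraints and the $k$-partition constraints for $k\le n^{1/(6u)}$ are also added.*

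**Proof:** The lower bounds follow from Theorem 1.

Under the UFL constraints, $(x,y)$ is an average of integer UFL solutions. By (7), some set $F_1$ then has $\phi(F_1)+\frac1u\sum_id(i,F_1)\le\Phi+C$. By Lemma 5, the label set $F_2$ of some spanning tree of $H$ has $\phi(F_2)+\mathrm{St}(F_2)\le\Phi+2C$. Under the Steiner constraints, averaging gives a set $F_2$ for which this last bound is $\Phi+C$. Applying Lemma 4 to $F_1\cup F_2$ gives $\mathrm{OPT}\le2\Phi+3C$ in the first case and $\mathrm{OPT}\le2\Phi+2C$ in the second. □

### 3.5 Tightness of the analysis

We now show that $\beta^*$ cannot be lowered by any better choice of facilities and trees in the bound of Lemma 4. We start from set-cover instances of UFL of the kind used by Guha and Khuller [11], and replace each edge by two paths lined with clients.

**Theorem 4** *The supremum of* SEP/LP *over all instances is exactly $\beta^*$.*

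**Proof:** Theorem 2 gives the upper bound. For the lower bound, put $\mu=2e^{-\beta^*}$ and let $K$ be a large integer.

There are $K^2$ facilities, and one *hub* for each set of $K$ facilities. Let $h$ be the number of hubs. Every facility costs $\mu h$. Join each hub to each of its $K$ facilities by two new paths, each made of $K$ edges of length $1/K$. All $n_0=2Kh(K-1)$ interior nodes of these paths are clients. Attach $P$ further clients to each hub by pendant edges of length $1/P^2$, where $P$ is a multiple of $K$. Set $u=P/K+4n_0$. We let $P\to\infty$ first, and then $K\to\infty$.

For the fractional solution, set $y_j=1/K$. Set $z_e=1/2$ on path edges and $z_e=1$ on pendant edges. Each client sends its unit to its hub, where the unit is split equally among the hub's $2K$ paths. This satisfies (1) and (2). A path edge has load at most $P/(2K)+2n_0=u/2$, so (3) holds. The graph without its pendant clients is 2-edge-connected, and $y(V)\ge1$, so (4) holds. No client is a facility, so the program of [18] is satisfied too. Thus
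$$\mathrm{LP}\le(\mu+1+o(1))Kh.$$

Now let $F$ be a nonempty set of $\gamma K$ facilities. Its opening cost is $\mu\gamma Kh$. We may assume that $\gamma\le\beta^*(\mu+1)/\mu$, since otherwise this cost alone proves the claim.

In a forest rooted at $F$, every interior client has its own parent edge. Hence $\mathrm{St}(F)\ge n_0/K=(2-o(1))Kh$.

A hub is at distance at least 1 from $F$. It is at distance at least 3 if none of its own facilities is in $F$. The fraction of hubs of the second kind is
$$\prod_{t=0}^{K-1}\Big(1-\frac{\gamma K}{K^2-t}\Big)\ge\Big(1-\frac{\gamma}{K-1}\Big)^K=e^{-\gamma}-o(1),$$
uniformly for bounded $\gamma$. Since $P/u\to K$, the pendant clients contribute at least $(1+2e^{-\gamma}-o(1))Kh$ to $\frac1u\sum_id(i,F)$. Altogether,
$$\frac{\mathrm{SEP}}{\mathrm{LP}}\ge\min_{\gamma\ge0}\frac{\mu\gamma+3+2e^{-\gamma}}{\mu+1}-o(1).$$
The numerator is convex in $\gamma$, and its derivative vanishes at $\gamma=\beta^*$. Its value there is $(\mu+1)\beta^*$. □

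Theorem 4 does not show that the gap exceeds 3. In these instances, the cables that reach the interior clients have spare capacity. A real solution may use this capacity, and SEP ignores it.

## 4 The capacitated cable $p$-median problem

### 4.1 Problem definition

In CCpM there are no opening costs, and at most $p$ facilities, now called medians, may be opened. Let $\mathrm{LP}_p$ be the least value of $\sum_ec_ez_e$ subject to (1)–(4) and $y(\mathcal F)\le p$.

For $\sigma\ge1$, divide the least cost of a solution with at most $\sigma p$ medians by $\mathrm{LP}_p$, and let $\mathrm{gap}(\sigma)$ be the supremum of this ratio over all instances. For the ordinary $p$-median problem, the corresponding ratio tends to 1 as $\sigma$ grows. With cables it does not.

### 4.2 Analysis

**Theorem 5** *For every constant $\sigma\ge1$, $\mathrm{gap}(\sigma)\ge3$. Moreover, $\lim_{\sigma\to\infty}\mathrm{gap}(\sigma)=3$.*

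**Proof:** Take the instance of Section 2.3 with $u=2m$, $p=2$ and no opening costs. Its fractional solution has $y(V)=2$, so $\mathrm{LP}_p\le(1+4\epsilon)n/2$. For large $q$ we have $\sigma p\le\sqrt q$, so Lemma 1 applies. This gives $\mathrm{gap}(\sigma)\ge3-1/m$ for every $m$.

For the limit, let $\sigma\ge25/4$ and run Algorithm Round with $\beta=\sqrt\sigma$. The expected number of medians is at most $\beta p$. By Markov's inequality, at most $\sigma p$ medians are opened with probability at least $1-1/\beta$. Conditioned on this event, the expected cable cost is at most
$$\frac{3+2e^{-\beta}}{1-1/\beta}\,\mathrm{LP}_p,$$
by Theorem 2. The factor tends to 3. □

## 5 Open questions

The main question left open is whether the gap of (1)–(4) is exactly 3. By Theorem 4, any upper bound below $\beta^*$ must improve on the accounting of Lemma 4, for instance by letting the tree carry part of the demand towards the facilities.

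Our examples spread the opening variables over many locations. They do not determine the gap when there is a single facility, which lies between 2 and 3.

Finally, Theorem 3 shows that exact descriptions of both component problems, even with partition constraints, leave a gap of 2. It would be interesting to find an efficiently solvable relaxation of CCFL with a smaller gap. Formulations with separate flow variables for each cable type have been analyzed for related problems ([8], [7]). Our examples suggest also recording which facility each cable serves.
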